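\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}

\title{Worst-case tails of Hotelling's statistic under symmetry, with
distribution-free calibration of pairwise random projection MANOVA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projection tests for high-dimensional means apply Hotelling's statistic in a
dimension $m$ close to half the sample size $n$, and calibrate it by normal theory.
The classical distribution-free bounds of Eaton and Efron and of Pinelis use a
$\chi^2_m$ law, whose variance is then twice too large. We study the worst case over
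all sign-symmetric samples, with no moment or covariance assumption. When $m$ divides
$n$, we show that $m$ independent blocks of equal size exactly maximize the moment
generating function of the self-normalized statistic. This holds on an explicit
interval that cannot be enlarged in general. If also $m_0\le m\le n/2$, for an absolute
constant $m_0$, these blocks maximize tail probabilities up to an absolute factor at all
deviations $u\le c\sqrt{mn}$. In that range the worst-case size of the $F$ test is its
nominal level $\alpha$ times $\exp\{\Theta(u^4/(mn^2))+O(1)\}$. For $m=n/2$ and
$\log(1/\alpha)\sim\ell\sqrt n$, this factor converges to $\exp(4\ell^2/3)$. For two
groups of equal size from an arbitrary common distribution, with $m\le n/2$ proportional
to $n$, the size is at most $\{1+o(1)\}\alpha$ whenever $\alpha\le1/4$ and
$\log(1/\alpha)=o(\sqrt n)$. For groups of equal size we also give explicit
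finite-sample critical values for ensembles of projections, valid for every error
distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hotelling's statistic is the building block of many tests for mean vectors. For
observations $Z_1,\dots,Z_n\in\R^m$, its one-sample version is an increasing function of
\begin{equation}\label{eq:R}
R=\Big(\sum_l Z_l\Big)\T\Big(\sum_l Z_lZ_l\T\Big)^{-1}\Big(\sum_l Z_l\Big).
\end{equation}
For i.i.d.\ centered normal data, $R/n\sim\mathrm{Beta}\{m/2,(n-m)/2\}$, which gives the
usual $F$ test. When the number of features $p$ exceeds $n$, one can first project the
data at random to dimension $m<n$ \cite{LJW,SLR,ZSCM}. The recommended $m$ is about
$n/2$. Zoh and Xie \cite{ZX} use this idea to compare $G$ groups. They maximize projected
Hotelling statistics over all pairs of groups, convert the maximum to a Bayes factor, and
aggregate over projections. Their theory assumes normal errors, and they leave the
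removal of this assumption open. The question has two difficult features: $m$ is
proportional to $n$, and the maximum over pairs calls for very small tail probabilities.

Two lines of work address non-normal data. The first is asymptotic. Limit theorems for
$R$ with independent coordinates are given in \cite{PZ,LPZ}, and the effect of leverages
on the variance of $F$ statistics is studied in \cite{BW,Mardia,Calhoun}. The second
line, started by Efron \cite{Efron}, assumes only that the law of the sample is unchanged
when any observations change sign. For $m=1$, observations of equal magnitude are
extremal for a large class of moments \cite{Efron,Eaton}. For general $m$, Eaton and
Efron \cite{EE} bounded the moments of $R$ by those of $\chi^2_m$, and Pinelis
\cite{Pinelis} proved that
\begin{equation}\label{eq:pinelis}
\Pr(R\ge x)\le(2e^3/9)\Pr(\chi^2_m\ge x);
\end{equation}
see also \cite{BGH}. These bounds are designed for fixed $m$. The variance of $R$ is at
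most $2m(1-m/n)$, against $2m$ for $\chi^2_m$. At $m=n/2$, inequality
\eqref{eq:pinelis} therefore turns a moderately small normal-theory $p$-value $\alpha$
into roughly $\sqrt\alpha$. We know of no earlier result that identifies the worst case
for general $m$ and finite $n$.

We show that the worst case, in the senses made precise below, consists of $m$
independent one-dimensional problems, each with $n/m$ observations of equal magnitude.
When $m$ divides $n$, this configuration exactly maximizes $\E e^{\theta R/2}$ for
$0\le\theta\le1$, and the endpoint $1$ is sharp (Theorem~\ref{th:mgf}). For
$m_0\le m\le n/2$ it also maximizes $\Pr(R\ge m+u)$ up to an absolute factor, for
$u\le c\sqrt{mn}$ (Theorem~\ref{th:tail}). This determines how far into the tail the $F$
calibration can be trusted (Theorem~\ref{th:size}). The explicit upper bounds do not need
$m$ to divide $n$. For two groups of equal size, the moment generating function bound
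and the validity of the $F$ test have versions without any symmetry assumption
(Theorem~\ref{th:two}).

The main tool is the geometric Brascamp--Lieb inequality. Ball \cite{Ball} used it to
bound volumes of sections of the cube, where the same block subspaces are extremal. We
combine it with two further facts. The logarithm of the Curie--Weiss partition function
is concave in the number of spins at and above the critical temperature. Also, an
imaginary perturbation of $\theta$ costs no more than an enlargement of the blocks.

Section~\ref{sec:tests} describes the tests. Section~\ref{sec:theory} states and proves
the theorems. Section~\ref{sec:app} applies them to the MANOVA procedure of \cite{ZX},
and Section~\ref{sec:concl} concludes.

\section{Projection-based tests}\label{sec:tests}

Let $X_{gl}\in\R^p$ be observation $l$ of group $g$, and let $\Phi$ be a $p\times m$
matrix independent of the data. We write $y=m/n$. The letter $g$, when not an index,
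denotes a standard normal variable. The letters $c,C$ denote positive absolute constants
that may change from line to line.

\subsection{Test based on paired differences}

Let $Z$ be an $n\times p$ matrix with rows $Z_l\T$.
\begin{description}
\item[Assumption 1] The law of $(\pm Z_1,\dots,\pm Z_n)$ is the same for all choices of
signs.
\end{description}
For independent observations, the differences $Z_l=X_{il}-X_{jl}$ satisfy Assumption 1 if
groups $i$ and $j$ have the same distribution. They also satisfy it if all observations
are symmetric about one point, with possibly different distributions.

Let $\Pi$ be the orthogonal projection of $\R^n$ onto the column space of $Z\Phi$. The
statistic \eqref{eq:R} for the projected data is $R=\mathbf 1\T\Pi\mathbf 1$. As in
\cite{EE}, under Assumption 1 its law is a mixture of the laws of
\[
R_\Pi=\eps\T\Pi\eps,\qquad \eps\ \text{uniform on }\{-1,1\}^n,
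\]
with $\Pi$ fixed. If $\Pi$ has rank below $m$, enlarging it only increases $R_\Pi$. From
now on, $\Pi$ is therefore a fixed projection of rank $m$. We write
$\Pi=(v_l\T v_{l'})$, where $v_l\in\R^m$ and $\sum_lv_lv_l\T=I_m$. The leverages
$h_l=\|v_l\|^2$ lie in $[0,1]$ and sum to $m$. Every such $\Pi$ arises, from the
independent projected observations $\eps_lv_l$. The test that rejects when $R\ge m+u$
thus has nominal level and worst-case size
\[
\alpha(u)=\Pr\big[n\,\mathrm{Beta}\{m/2,(n-m)/2\}\ge m+u\big],\qquad
\bar\alpha(u)=\sup_\Pi\Pr(R_\Pi\ge m+u).
\]
Normal samples satisfy Assumption 1, so $\bar\alpha(u)\ge\alpha(u)$.

\subsection{Test based on the paired covariance matrix}

Now take two groups of size $n/2$ each.
\begin{description}
\item[Assumption 2] The $n$ observations of the two groups are exchangeable.
\end{description}
Let $\Pi$ project onto the column space of the projected data, centered at their overall
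mean, so that $\Pi\mathbf 1=0$. Let $\eta\in\{-1,1\}^n$ be the vector of group labels.
The two-sample $F$ statistic, denoted by $f^{PR}$ in \cite{ZX}, satisfies
\[
\frac{mf^{PR}}{mf^{PR}+n-m-1}=\frac{\widetilde R}{n},\qquad \widetilde R=\eta\T\Pi\eta .
\]
The corresponding Bayes factor is an increasing function of $\widetilde R$. Normal theory
gives $\widetilde R/n\sim\mathrm{Beta}\{m/2,(n-m-1)/2\}$. Under Assumption 2, the law of
$\widetilde R$ is a mixture of the laws of $\widetilde R_\Pi=\eta\T\Pi\eta$, where $\Pi$
is fixed and $\eta$ is uniform among the sign vectors with sum zero. Again we may take
$\Pi$ of rank $m$, enlarging it inside $\mathbf 1^\perp$ if needed.

\subsection{The block configuration}

If $k=n/m$ is an integer, split $\{1,\dots,n\}$ into $m$ blocks of size $k$. Projecting
onto the vectors that are constant on blocks gives
\[
R^*=(S_1^2+\dots+S_m^2)/k,
\]
where the $S_j$ are independent sums of $k$ random signs. For $m=n/2$ we have
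$R^*/2\sim\mathrm{Binomial}(m,1/2)$. For every real $y\in(0,1]$ define
\[
\psi_y(\theta)=\log\E\cosh^{1/y}\big(\sqrt{y\theta}\,g\big),\qquad
I_y(r)=\max_{0\le\theta\le1}\{\theta(1+r)/2-\psi_y(\theta)\}.
\]
Finally, put $M_\Pi(\zeta)=\E e^{\zeta R_\Pi/2}$ for complex $\zeta$.

\section{Theoretical justifications}\label{sec:theory}

\subsection{Extremality of equal blocks}

\begin{theorem}\label{th:mgf}
Let $1\le m\le n$.
\begin{enumerate}
\item For every $\Pi$ of rank $m$ and every $0\le\theta\le1$, we have
$M_\Pi(\theta)\le e^{m\psi_y(\theta)}$. If $m$ divides $n$, equality holds for $R^*$.
Consequently, $\bar\alpha(u)\le\exp\{-mI_y(u/m)\}$ for all $u\ge0$.
\item For every $\theta>1$, the inequality in Part (1) fails for $m=2$, some even $n$ and
some $\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} Let $\xi$ be standard normal in $\R^m$. The geometric Brascamp--Lieb
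inequality \cite{Ball}, in its Gaussian form, states the following. If $e_l$ are unit
vectors and $h_l>0$ satisfy $\sum_lh_le_le_l\T=I_m$, then
$\E\prod_lf_l(e_l\T\xi)^{h_l}\le\prod_l\{\E f_l(g)\}^{h_l}$ for all measurable $f_l\ge0$.
Taking $e_l=v_l/\|v_l\|$, we get for every $f\ge0$ with $f(0)=1$
\begin{equation}\label{eq:BL}
\E\prod_lf(v_l\T\xi)\le\prod_{l:h_l>0}\big\{\E f(\sqrt{h_l}\,g)^{1/h_l}\big\}^{h_l}.
\end{equation}
Since $R_\Pi=\|\sum_l\eps_lv_l\|^2$, we have
$M_\Pi(\theta)=\E\prod_l\cosh(\sqrt\theta\,v_l\T\xi)$. For the block configuration this
equals $e^{m\psi_y(\theta)}$. In general, \eqref{eq:BL} gives
$\log M_\Pi(\theta)\le\sum_lh_l\psi_{h_l}(\theta)$.

Fix $0<\theta\le1$. We show that $\Psi(k)=\psi_{1/k}(\theta)$ is increasing and concave
in the real variable $k$. The derivative of $k\log\cosh(\sqrt{\theta/k}\,g)$ in $k$ is
$\chi(\sqrt{\theta/k}\,g)$, where $\chi(x)=\log\cosh x-\frac x2\tanh x$. Since
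$\chi(0)=\chi'(0)=0$ and $\chi''(x)=x\tanh x/\cosh^2x$,
\begin{equation}\label{eq:chi}
0\le\chi(x)\le x^4/12 .
\end{equation}
Hence $\Psi$ is increasing.

For concavity, put $H(x)=x^2/(2\theta)-\log\cosh x$. A change of variables gives
\begin{equation}\label{eq:laplace}
\Psi(k)=\tfrac12\log k+\log\int_0^\infty e^{-kH(x)}dx+\text{const}.
\end{equation}
So $k^2\Psi''(k)=\var(Y)-1/2$, where $Y=kH(x)$ and $x$ has density proportional to
$e^{-kH}$ on $(0,\infty)$. On that half-line $H'''>0$, and $H'>0$ because $\theta\le1$.
The function $2HH''-H'^2$ vanishes at zero and has derivative $2HH'''\ge0$. Therefore
$(H/H')'=1-HH''/H'^2\le1/2$. Also $0\le H/H'\le x$ by convexity, so integration by parts
has no boundary terms. For $j=0,1$ it gives
\[
\E Y^{j+1}=\E\{(Y^jH/H')'\}=j\,\E Y^j+\E\{Y^j(H/H')'\}\le(j+\tfrac12)\E Y^j .
\]
Thus $0\le\E Y\le1/2$ and $\var(Y)\le\frac32\E Y-(\E Y)^2\le1/2$. This proves concavity.

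Under the weights $h_l/m$, the mean of $1/h_l$ is at most $n/m$. Jensen's inequality and
monotonicity now give, for every $0<\lambda\le1$,
\begin{equation}\label{eq:jensen}
\sum_{l:h_l>0}h_l\,\psi_{\lambda h_l}(\theta)\le m\,\psi_{\lambda y}(\theta).
\end{equation}
The case $\lambda=1$ is the required bound. The tail bound is Markov's inequality.

\textbf{Part (2).} For $\theta>1$, the function $H$ has a unique minimum $x_0$ on
$(0,\infty)$, and $H''(x_0)>0$. Laplace's method applied to \eqref{eq:laplace} gives
\[
\Psi(k)=-kH(x_0)+c_0+c_1/k+O(k^{-2}),\qquad
c_1=\frac{5H'''^2-3H''H''''}{24H''^3}(x_0).
\]
With $z=\tanh^2x_0$, the derivatives at $x_0$ satisfy $0<H''<z$, $H'''^2=4z(1-z)^2$ and
$H''''=2(1-z)(1-3z)$. If $z\ge1/3$, then $c_1>0$ because $H''''\le0$. If $z<1/3$, then
$3H''H''''\le6z(1-z)<20z(1-z)^2$, and again $c_1>0$. Hence
$\Psi(k)+\Psi(3k)-2\Psi(2k)=c_1/(3k)+O(k^{-2})$ is positive for large $k$. Two blocks of
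sizes $k$ and $3k$ then violate the bound.
\end{proof}

\subsection{Worst-case tail probabilities}

Markov's inequality loses an unbounded factor. To recover it, we bound $M_\Pi$ off the
real axis. For $0\le\theta<1$ put
\[
\omega=1-\theta,\qquad t=\theta/\omega,\qquad a=yt^2,\qquad b=yt,\qquad\rho=y/\omega^2 .
\]
We call $\theta$ \emph{admissible} if $y\le1/2$ and $a\le10^{-4}$. In that case
$\rho=(\sqrt y+\sqrt a)^2\le0.52$ and $\rho\theta=a+b\le0.01$.

Let $w(x)=x^2/2-\log\cosh x$. Rescaling $g$ gives
\begin{equation}\label{eq:K}
\psi_y(\theta)=\tfrac12\log(1+t)+K_y(t),\qquad
K_y(t)=\log\E\exp\{-w(\sqrt{yt}\,g)/y\}.
\end{equation}
The weight inside the expectation decreases in $|g|$, so the fourth moment of $g$ under
the weighted law is at most $3$. We also have $0\le xw'(x)\le x^4/3$ and
$xw'(x)/2-w(x)=\chi(x)$. Differentiating $K_y$ and using \eqref{eq:chi}, we obtain
\begin{equation}\label{eq:Kder}
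0\le-\partial_tK_y(t)\le yt/2,\qquad0\le-\partial_yK_y(t)\le t^2/4 .
\end{equation}

\begin{lemma}\label{lem:complex}
Let $\Pi$ have rank $m$, and let $\zeta=\theta+\ii s$.
\begin{enumerate}
\item Suppose that $\theta>0$ is admissible and $|s|\le\theta/4$. With $\sigma=|s|/\omega$
and $\tau=\min(\sigma,\theta/4)$,
\[
\frac1m\log|M_\Pi(\zeta)|-\psi_y(\theta)
\le\frac{1+\rho(1+\theta)^2}{4}\tau^2-\frac{1-\rho\theta}{2}\log(1+\tau\sigma)
\le-\frac1{16}\log(1+\tau\sigma).
\]
\item Let $\gamma_\Pi=\sum_lh_l(1-h_l)$, which lies in $[0,m(1-y)]$. For all complex
$\zeta$ with $|\zeta|\le c$,
\[
\log|M_\Pi(\zeta)|\le\re\big(m\zeta/2+\gamma_\Pi\zeta^2/4\big)+Cm|\zeta|^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For real $\tau$ let $\beta^2=(1+\ii\tau)\zeta$. For every $v\in\R^m$,
\[
e^{\zeta\|v\|^2/2}=(1+\ii\tau)^{m/2}\,\E\exp\big(\beta v\T\xi-\ii\tau\|\xi\|^2/2\big).
\]
Take $v=\sum_l\eps_lv_l$ and average over $\eps$. This gives
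\begin{equation}\label{eq:modulus}
|M_\Pi(\zeta)|\le(1+\tau^2)^{m/4}\,\E\prod_l|\cosh(\beta v_l\T\xi)| .
\end{equation}
We use the product formula $\cosh z=\prod_j(1+c_jz^2)$, in which $c_j>0$,
$\sum_jc_j=1/2$ and $\sum_jc_j^2=1/6$.

\textbf{Part (1).} By conjugation we may assume $s\ge0$. Write
$\beta^2=\theta'+\ii s'$, so that $\theta'=\theta-\tau s$ and $s'=s+\tau\theta$. Since
$s\le\tau\le\theta/4$, we have $s'\le(1+\theta)\tau<\theta'$. Hence
$\lambda=1-(s'/\theta')^2$ lies in $(0,1]$. For $z\ge0$, Taylor's formula with the
exponent $2/\lambda\ge2$ gives
\[
|1+z\beta^2/\theta'|^2=1+2z+(2-\lambda)z^2\le(1+\lambda z)^{2/\lambda}.
\]
Applying this to each factor of the product formula, we get for real $x$
\[
|\cosh\beta x|\le\cosh^{1/\lambda}\big(\sqrt{\lambda\theta'}\,x\big).
\]
Now \eqref{eq:modulus}, \eqref{eq:BL} and \eqref{eq:jensen} yield
$m^{-1}\log|M_\Pi(\zeta)|\le\tau^2/4+\psi_{\lambda y}(\theta')$.

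Let $\omega'$ and $t'$ correspond to $\theta'$. Then $\omega'/\omega=1+\tau\sigma$ and
$t-t'=1/\omega-1/\omega'\le\omega^{-1}\log(1+\tau\sigma)$. By \eqref{eq:Kder},
\[
K_y(t')-K_y(t)\le\frac{\rho\theta}2\log(1+\tau\sigma),\qquad
K_{\lambda y}(t')-K_y(t')\le\frac{ys'^2}{4\omega'^2}\le\frac{\rho(1+\theta)^2\tau^2}4 .
\]
Together with \eqref{eq:K}, this proves the first inequality. For the second, the
coefficient of $\tau^2$ is at most $0.4$ and $(1-\rho\theta)/2\ge0.49$. Moreover
$\tau^2\le\frac{32}{31}\log(1+\tau\sigma)$, because $\tau\le\min(\sigma,1/4)$.

\textbf{Part (2).} Take $\tau=s$. For complex $z$, the quantity $\log|1+z|$ is at most
$|z|$, and also at most $\re(z-z^2/2)+C|z|^3$. So, for $0<h\le1$, the variable
$U=h^{-1}\log|\cosh(\beta\sqrt h\,g)|$ satisfies
\[
U\le\frac{|\beta|^2g^2}2,\qquad
U\le\frac{\re\beta^2}2g^2-\frac{h\re\beta^4}{12}g^4+C|\beta|^6g^6 .
\]
By the first bound, the event $|\beta g|>1$ contributes $O(|\beta|^6)$ to $\E e^U$. On
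its complement we use the second bound and expand the exponential. The result is
\[
\log\E e^U\le\tfrac12\re\beta^2+\tfrac14(\re\beta^2)^2-\tfrac h4\re\beta^4+C|\beta|^6 .
\]
Insert $\re\beta^2=\theta-s^2$ and $\beta^2=\zeta+O(|\zeta|^2)$, and apply
\eqref{eq:modulus} and \eqref{eq:BL}.
\end{proof}

\begin{theorem}\label{th:tail}
There are absolute constants $c,C,m_0$ such that the following holds for
$m_0\le m\le n/2$.
\begin{enumerate}
\item For every admissible $\theta$ with $t\sqrt m\ge1$, and every $u$,
\[
\bar\alpha(u)\le\frac{C}{t\sqrt m}\,B(\theta),\qquad
B(\theta)=\exp\{m\psi_y(\theta)-\theta(m+u)/2\}.
\]
\item If $m$ divides $n$ and $0\le u\le c\sqrt{mn}$, then
\[
\Pr(R^*\ge m+u)\le\bar\alpha(u)\le C\Pr(R^*\ge m+u).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Define the finite measure $\nu(dz)=e^{\theta z-m\psi_y(\theta)}\Pr(R_\Pi/2\in dz)$. Its
Fourier transform is $\hat\nu(s)=M_\Pi(\theta+\ii s)e^{-m\psi_y(\theta)}$. With
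$z_0=(m+u)/2$,
\begin{equation}\label{eq:tilt}
\Pr(R_\Pi\ge m+u)=B(\theta)\int_{z\ge z_0}e^{-\theta(z-z_0)}\nu(dz).
\end{equation}

\textbf{Part (1).} Put $d=\sqrt m/\omega$, so that $\theta d=t\sqrt m$. The condition
$t\sqrt m\ge1$ implies $\theta\sqrt m\ge1/2$. Hence $m\tau\sigma\ge\min(d^2s^2,d|s|/8)$ in
Lemma~\ref{lem:complex}(1). For $m\ge32$ and $x\ge0$ we have
$(1+x/m)^{-m/16}\le(1+x/32)^{-2}$. Therefore
\begin{equation}\label{eq:envelope}
|\hat\nu(s)|\le C(1+d|s|)^{-2}\qquad(|s|\le\theta/4).
\end{equation}
Esseen's concentration inequality \cite[Ch.~III]{Petrov} bounds the mass of any interval
of length $1/\theta$ by $C\theta^{-1}\int_{|s|\le\theta/4}|\hat\nu(s)|\,ds$. This is at
most $C/(\theta d)$. Summing over consecutive intervals in \eqref{eq:tilt} proves
Part (1).

\textbf{Part (2).} Let $\Pi$ be the block projection, and first suppose that
$u\ge\sqrt m$. Put $r=u/m$. By \eqref{eq:K} and \eqref{eq:Kder},
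\[
2\psi_y'(\theta)-1=t+2(1+t)^2\partial_tK_y(t)\in[(1-\rho)t,\ t].
\]
For small $c$ there is thus an admissible $\theta=\theta_1$ with
$2\psi_y'(\theta_1)=1+r$, and its parameter $t_1$ lies in $[r,3r]$. For this $\theta$,
the measure $\nu$ is the law of a sum of $m$ i.i.d.\ nonnegative variables $V_j$, and its
mean is $z_0$. Let $\varsigma^2$ be its variance.

Since $K_y$ decreases,
$\E e^{\omega V_j/2}=e^{\psi_y(\theta+\omega/2)-\psi_y(\theta)}\le\sqrt2$. So the second
and third moments of $\omega V_j$ are bounded. Letting $s\to0$ in
Lemma~\ref{lem:complex}(1) gives $\varsigma^2\ge d^2/8$. Thus $\varsigma\asymp d$, and the
Lyapunov ratio of the sum is $O(m^{-1/2})$. The central limit theorem and the integrable
bound \eqref{eq:envelope} now give
\begin{equation}\label{eq:local}
\int_{|s|\le\theta/4}\big|\hat\nu(s)e^{-\ii sz_0}-e^{-\varsigma^2s^2/2}\big|\,ds
\le\delta_m/d,
\end{equation}
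where $\delta_m$ depends only on $m$ and tends to zero.

Fix an integrable function $\varphi\le1_{[0,30]}$ with positive integral and with Fourier
transform supported in $[-1/4,1/4]$. Selberg's minorant \cite{Vaaler}, whose integral is
$30-8\pi$, is such a function. Fourier inversion and \eqref{eq:local} give
\[
\nu[z_0,z_0+30/\theta]\ge\int\varphi\{\theta(z-z_0)\}\,\nu(dz)
\ge\E\varphi(\theta\varsigma g)-\frac{C\delta_m}{\theta d}.
\]
As $x\to\infty$, we have $x\,\E\varphi(xg)\to(2\pi)^{-1/2}\int\varphi$. The right side is
therefore at least $c/(\theta d)$ once $m$ and $\theta d$ exceed absolute constants. If
$\theta d$ is below its constant, we use instead that $\nu[z_0,z_0+\varsigma]\ge1/4$ for
large $m$. In both cases \eqref{eq:tilt} gives
\begin{equation}\label{eq:lower}
\Pr(R^*\ge m+u)\ge\frac{c}{t_1\sqrt m}\,B(\theta_1).
\end{equation}
Comparing with Part (1) proves the claim for $u\ge\sqrt m$.

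For $u<\sqrt m$, apply the central limit theorem to $R^*$ itself. Its summands have
variance $2(1-y)\ge1$ and bounded third moments. Hence $\Pr(R^*\ge m+u)\ge c$, and the
claim follows.
\end{proof}

\subsection{Worst-case size of the $F$ test}

\begin{theorem}\label{th:size}
Let $m\le n/2$.
\begin{enumerate}
\item There are absolute constants $c,C,m_0$ such that, for $m\ge m_0$ and
$0\le u\le c\sqrt{mn}$,
\[
\frac{\bar\alpha(u)}{\alpha(u)}\le C\exp\Big(\frac{Cu^4}{mn^2}\Big).
\]
If $m$ divides $n$, then also $\bar\alpha(u)/\alpha(u)\ge c\exp\{cu^4/(mn^2)\}$.
\item Let $n\to\infty$ and $m/n\to y_0\in(0,1/2]$. Suppose that the levels
$\alpha=\alpha(u)$ satisfy $\limsup\alpha<1/2$ and
$n^{-1/2}\log(1/\alpha)\to\ell\in[0,\infty)$. Then
\[
\limsup\frac{\bar\alpha(u)}{\alpha(u)}\le\exp\Big\{\frac{4y_0\ell^2}{3(1-y_0)}\Big\}.
\]
If $\ell=0$, or if $m$ divides $n$, the ratio converges to the right side.
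\end{enumerate}
\end{theorem}

\begin{proof}
We first approximate the Beta tail. Put
\[
J(r)=-\frac12\log(1+r)-\frac{1-y}{2y}\log\Big(1-\frac{yr}{1-y}\Big),\qquad
J'(r)=\frac{r}{2(1+r)(1-y-yr)} .
\]
Stirling's formula for the Beta density gives, with $r=u/m>0$,
\[
\alpha(u)=\{1+O(m^{-1})\}\sqrt{\frac{1-y}{\pi m}}
\int_r^{(1-y)/y}\frac{mJ'(x)}{x}\,e^{-mJ(x)}dx .
\]
The integral is at most $e^{-mJ(r)}/r$. For a lower bound, restrict it to
$[r,(1+\delta)r]$ and use $m\{J(r+\delta r)-J(r)\}\ge\delta mr^2/(2+2r)$. This shows that
\begin{equation}\label{eq:beta}
\alpha(u)\asymp\frac1r\sqrt{\frac{1-y}{\pi m}}\;e^{-mJ(r)}
\qquad(\sqrt m\le u\le c\sqrt{mn}),
\end{equation}
and that the ratio of the two sides tends to one if $m\to\infty$ and $u/\sqrt m\to\infty$.

Next we compare $\psi_y$ with $\psi^0(\theta)=\max_r\{\theta(1+r)/2-J(r)\}$. The function
$J$ is strictly convex, and the maximizer solves $\theta=2J'(r)$. Equivalently,
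\begin{equation}\label{eq:tr}
t=\frac{r}{1-y(1+r)^2}.
\end{equation}
Put $q=(1+r)/(1+t)$. Then \eqref{eq:tr} reads $q=1-(a+b)q^2$. Since $b^2=ya$, it follows
that $q^2=1-2a-2b+5b^2+O(a^{3/2})$. Because $d\psi^0/d\theta=(1+r)/2$, the derivative of
$\psi^0-\frac12\log(1+t)$ in $t$ is $-ytq^2/2$. Integrating from $t=0$,
\[
\psi^0(\theta)-\tfrac12\log(1+t)=-\frac a4+\frac{ab}3-\frac{5ab^2}8+\frac{a^2}4+O(a^{5/2}).
\]
For the blocks, let $W=w(\sqrt b\,g)/y$. Then $0\le W\le ag^4/12$ and, uniformly in $g$,
\[
W=a\Big\{\frac{g^4}{12}-\frac{bg^6}{45}+\frac{17b^2g^8}{2520}+O(b^3g^{10})\Big\}.
\]
Therefore
\[
K_y(t)=-\E W+\tfrac12\var(W)+O(a^3)
=-\frac a4+\frac{ab}3-\frac{17ab^2}{24}+\frac{a^2}3+O(a^{5/2}).
\]
Subtracting the two expansions gives
\begin{equation}\label{eq:D}
D(\theta):=\psi_y(\theta)-\psi^0(\theta)=\frac{1-y}{12}\,a^2+O(a^{5/2}).
\end{equation}

Given $r=u/m$, let $\theta_0=2J'(r)$. By \eqref{eq:tr}, its parameter $t_0$ lies in
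$[r,3r]$, and $\theta_0$ is admissible if $c$ is small. If $m$ divides $n$, let $\theta_1$
be as in the proof of Theorem~\ref{th:tail}. The definition of $\psi^0$ gives
\begin{equation}\label{eq:B}
B(\theta_0)=e^{-mJ(r)+mD(\theta_0)},\qquad B(\theta_1)\ge e^{-mJ(r)+mD(\theta_1)}.
\end{equation}

\textbf{Part (1).} If $u\le\sqrt m$, the claims follow from
$c\le\alpha(u)\le\bar\alpha(u)\le1$. Otherwise, for small $c$, equation \eqref{eq:D} shows
that $mD(\theta_0)$ and $mD(\theta_1)$ are both of order $my^2r^4=u^4/(mn^2)$. The upper
bound follows from Theorem~\ref{th:tail}(1) at $\theta_0$, together with \eqref{eq:beta}
and \eqref{eq:B}. The lower bound follows in the same way from \eqref{eq:lower}.

\textbf{Part (2).} Let $L=\log(1/\alpha)$. Passing to subsequences, we may assume that $L$
converges or that $L\to\infty$. Take any sequence of projections $\Pi$.

Suppose that $L$ converges. Then $u/\sqrt{2m(1-y)}$ converges to the positive normal
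quantile of the limiting level. By Lemma~\ref{lem:complex}(2), the entire functions
\[
z\mapsto M_\Pi(z/\sqrt m)\exp\{-z\sqrt m/2-\gamma_\Pi z^2/(4m)\}
\]
have modulus at most $1+o(1)$ on compact sets. They equal $1$ at zero, so they converge
to $1$ by Montel's theorem and the maximum modulus principle. Every limit law of
$(R_\Pi-m)/\sqrt m$ is thus centered normal with variance at most $2(1-y_0)$. This gives
the upper bound.

Suppose that $L\to\infty$. By \eqref{eq:beta}, $r^2\sim4(1-y)L/m\to0$. Hence
$t_0\sim\theta_0\sim r/(1-y)$, and \eqref{eq:D} gives
$mD(\theta_0)\to4y_0\ell^2/\{3(1-y_0)\}$. Take $\theta=\theta_0$ and fix $\delta>0$. There
is a function $\varphi(x)\ge e^{-x}1_{\{x\ge0\}}$ with integral at most $1+\delta$ whose
Fourier transform is supported in some interval $[-A,A]$ \cite{GV}. By Fourier inversion,
the integral in \eqref{eq:tilt} is at most
\[
\frac{1+\delta}{2\pi\theta}\int_{|s|\le A\theta}|\hat\nu(s)|\,ds .
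\]
For $|s|\le\theta/5$ we eventually have $\tau=\sigma$ in Lemma~\ref{lem:complex}(1), which
gives $|\hat\nu(s)|\le\exp[-\{1-y+o(1)\}ms^2/4]$. For $\theta/5\le|s|\le A\theta$ we use
Lemma~\ref{lem:complex}(2) and the expansion
$\psi_y(\theta)=\theta/2+(1-y)\theta^2/4+O(\theta^3)$. They give
$|\hat\nu(s)|\le e^{-cm\theta^2}$ for large $n$. Since $m\theta^2\to\infty$, the second
range is negligible. Hence
\[
\Pr(R_\Pi\ge m+u)\le\frac{1+\delta+o(1)}{\theta\sqrt{\pi m(1-y)}}\,B(\theta_0)
=\{1+\delta+o(1)\}\,\alpha(u)\,e^{mD(\theta_0)} .
\]
Letting $\delta\to0$ proves the upper bound.

If $\ell=0$, convergence follows from $\bar\alpha\ge\alpha$. If $\ell>0$ and $m$ divides
$n$, the block size is eventually constant. Cram\'er's moderate deviation theorem for
bounded i.i.d.\ summands \cite[Ch.~VIII]{Petrov} then gives
$\Pr(R^*\ge m+u)\sim r^{-1}\{(1-y)/(\pi m)\}^{1/2}B(\theta_1)$. Since
$t_1\sim r/(1-y)$, the matching lower bound follows from \eqref{eq:beta}, \eqref{eq:D} and
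\eqref{eq:B}.
\end{proof}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item By \eqref{eq:beta}, $\log(1/\alpha)\asymp\min(u^2/m,u)$ for
$\sqrt m\le u\le c\sqrt{mn}$. In the range of Theorem~\ref{th:size}(1), with $m$ dividing
$n$, the worst-case size is therefore $O(\alpha)$ if and only if
\[
\log(1/\alpha)=O\big\{\min\big(m^{1/4}n^{1/2},\ n\,m^{-1/2}\big)\big\}.
\]
This range of levels is widest when $m$ is of order $n^{2/3}$.
\item Let $m=n/2$ and write the threshold as $nx$, with $1/2\le x\le e/(1+e)$. The
normal-theory exponent $J$ is then the Bernoulli divergence $\mathrm{KL}(\frac12\|x)$.
The worst-case exponent $I_{1/2}$ is the reversed divergence $\mathrm{KL}(x\|\frac12)$,
which is the exponent of a sign test.
\item For $n=100$, $m=50$ and level $0.05$, the normal-theory critical value of $R$ is
about $61.5$. The distribution-free value is about $75.6$ from \eqref{eq:pinelis}, and
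about $67.1$ from Theorem~\ref{th:mgf}.
\end{enumerate}

\subsection{Two groups of equal size}

\begin{theorem}\label{th:two}
Let $n\ge6$ be even, let $1\le m\le n-2$, and put $\kappa_n=1-2/\sqrt n$.
\begin{enumerate}
\item For every $\Pi$ of rank $m$ with $\Pi\mathbf 1=0$, and every $0\le\theta\le1$,
\[
\E\exp\Big[\frac\theta2\Big\{m+\kappa_n\Big(\widetilde R_\Pi-\frac{mn}{n-1}\Big)\Big\}\Big]
\le e^{m\psi_y(\theta)} .
\]
\item Let $n\to\infty$ with $m\le n/2$ and $m/n\to y_0>0$. If $\limsup\alpha<1/2$ and
$\log(1/\alpha)=o(\sqrt n)$, then the largest size under Assumption 2 of the two-sample
$F$ test of nominal level $\alpha$ is $\{1+o(1)\}\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a coupling of the kind introduced by H\'ajek \cite{Hajek}. Let $S$ be a sum of $n$
random signs, independent of $\eta$, and put $j=|S|/2$ and $n'=n/2$. Let $\mathcal G$ be
the group labelled $-1$ if $S>0$, and the group labelled $+1$ if $S<0$. If $S=0$, choose
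the group by a fair coin. Reverse the signs of $\eta$ on a uniformly chosen subset
$F\subset\mathcal G$ of size $j$, and call the result $\eps$. This vector is exchangeable
and has sum $S$, so it is uniform on $\{-1,1\}^n$.

\textbf{Part (1).} For $l\ne l'$, counting the possible sign reversals gives
\[
\E(\eps_l\eps_{l'}\mid\eta)=\kappa\,\eta_l\eta_{l'}+\kappa',\qquad
\kappa'=\frac{\E\{j(j-1)\}}{n'(n'-1)},\qquad
\kappa=1-\frac{2\E j}{n'}+\kappa'\ge\kappa_n .
\]
So $\E(R_\Pi\mid\eta)-\kappa\widetilde R_\Pi$ is constant. As $\E R_\Pi=m$ and
$\E\widetilde R_\Pi=mn/(n-1)$, we obtain
\[
\E(R_\Pi\mid\eta)=m+\kappa\{\widetilde R_\Pi-mn/(n-1)\}.
\]
Jensen's inequality and Theorem~\ref{th:mgf} prove the bound with $\kappa$ in place of
$\kappa_n$. Shrinking a centered variable decreases its moment generating function, so
the bound holds with $\kappa_n$.

\textbf{Part (2).} Write the critical value of $\widetilde R$ as $m+u$, and let
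$L=\log(1/\alpha)$. The ratio of the two-sample Beta density to the one-sample Beta
density at $x$ is $\{1+o(1)\}\{(1-y)/(1-x)\}^{1/2}$. For fixed $\delta>0$, both laws give
mass exponentially small in $n$ to $x\ge y+\delta$. Hence $\alpha(u)\sim\alpha$ and
$u\asymp\sqrt{nL}$.

Put $A=\Pi-\operatorname{diag}(h_l)$, which has operator norm at most one, and put
$z_l=\eta_l(A\eta)_l$. Since $\eta$ is constant on $F$,
\[
R_\Pi-\widetilde R_\Pi=-4\sum_{l\in F}z_l+4\,\mathbf 1_F\T A\mathbf 1_F .
\]
Condition on $\eta$, $j$ and $\mathcal G$. Because $\Pi\mathbf 1=0$, the sum
$\sum_{l\in F}z_l$ has mean $(j/n')(\widetilde R_\Pi/2-\sum_{l\in\mathcal G}h_l)$. Its
variance is at most $(j/n')\|A\eta\|^2\le2j$.

For the quadratic term, let $A'$ be the restriction of $A$ to $\mathcal G$. Group the
terms of the square by their number of distinct indices:
\[
\E(\mathbf 1_F\T A\mathbf 1_F)^2=2p_2T_2+4p_3T_3+p_4T_4 .
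\]
Here $p_k\le(j/n')^k$ is the probability that $F$ contains $k$ given indices. The sums
satisfy $T_2=\operatorname{tr}A'^2\le n$, $T_2+T_3=\|A'\mathbf 1\|^2\le n$ and
$2T_2+4T_3+T_4=(\mathbf 1\T A'\mathbf 1)^2\le n^2$. The second moment is therefore
$O(1+j^4/n^2)$.

Choose $Q\to\infty$ so slowly that $Q\le\log n$ and $Q^4L/\sqrt n\to0$. Call $\eta$ good if
the leverages of each group sum to within $Qu$ of $m/2$. By Hoeffding's inequality for
sampling without replacement \cite{Hoeffding}, $\eta$ fails to be good with probability at
most $2\exp(-2Q^2u^2/n')=o(\alpha)$. Also, $j\le Q\sqrt n$ with probability tending to
one. For good $\eta$ with $\widetilde R_\Pi\ge m+u$, Chebyshev's inequality now shows that
\[
R_\Pi\ge m+u-e_n,\qquad e_n=CQ^2(u/\sqrt n+n^{1/4}),
\]
with conditional probability tending to one, uniformly in $\eta$ and $\Pi$. Hence
\[
\Pr(\widetilde R_\Pi\ge m+u)\le\{1+o(1)\}\bar\alpha(u-e_n)+o(\alpha).
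\]
The choice of $Q$ gives $e_nu/n\to0$. So $\alpha(u-e_n)\sim\alpha(u)$, by \eqref{eq:beta}
if $L\to\infty$ and by the normal limit of the Beta law if $L$ is bounded.
Theorem~\ref{th:size}(2) with $\ell=0$ gives the upper bound. Normal data attain size
$\alpha$.
\end{proof}

\section{Application}\label{sec:app}

We return to the MANOVA problem of \cite{ZX}. Consider $G$ groups of size $n/2\ge3$ each,
with $X_{gl}=\mu_g+e_{gl}$. The errors $e_{gl}$ are i.i.d.\ from an arbitrary distribution
on $\R^p$. Let $\mathcal P$ be the set of pairs of groups. Let $\Phi_1,\dots,\Phi_N$ be
$p\times m$ matrices, dense or sparse, that are independent of the data. For a pair
$(i,j)$, let $\overline R_{ij}$ be the average of $\widetilde R$ over the $N$ projections.

\begin{corollary}
In this model the following statements hold.
\begin{enumerate}
\item Let $m\le n-2$ and $0<\alpha<1$. Declare $\mu_i\ne\mu_j$ when
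\[
m\,I_y\Big\{\frac{\kappa_n}m\Big(\overline R_{ij}-\frac{mn}{n-1}\Big)_+\Big\}
\ge\log\frac{|\mathcal P|}\alpha .
\]
The probability of at least one false declaration is at most $\alpha$, for all $G$, $n$,
$p$ and $N$.
\item Fix $\alpha<1/2$. Let $n\to\infty$ with $m\le n/2$, $m/n\to y_0>0$ and
$\log G=o(\sqrt n)$. For one projection, compare each $f^{PR}_{ij}$ with the $F$ quantile
of order $(1-\alpha)^{1/|\mathcal P|}$, as in \cite{ZX}. The probability of at least one
false rejection is at most $-\log(1-\alpha)+o(1)$. If all means are equal, the probability
that more than half of the $N$ projections produce a rejection is at most
$-2\log(1-\alpha)+o(1)$. Both bounds are uniform in $p$, $N$ and the error distribution.
\end{enumerate}
\end{corollary}

\begin{proof}
Every pair with $\mu_i=\mu_j$ satisfies Assumption 2. By convexity, the bound of
Theorem~\ref{th:two}(1) passes to the average $\overline R_{ij}$. Part (1) then follows
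from Markov's inequality and a union bound.

For Part (2), apply Theorem~\ref{th:two}(2) at the level $1-(1-\alpha)^{1/|\mathcal P|}$,
which is at most $-\log(1-\alpha)/|\mathcal P|$. A union bound gives the first statement.
Markov's inequality for the fraction of rejecting projections gives the second.
\end{proof}

For $\alpha=0.05$, the single-projection bound in Part (2) is $0.0513+o(1)$. Neither part
requires simulation from a reference covariance matrix.

\section{Conclusion}\label{sec:concl}

Under sign symmetry, independent blocks of equal size take over the role that the
$\chi^2_m$ law plays in the fixed-dimensional theory of Hotelling's statistic. When
$m\le n/2$ is proportional to $n$, normal-theory levels are asymptotically valid for every
such distribution down to $\exp\{-o(\sqrt n)\}$. When $m$ divides $n$, this range is
sharp.

Several questions remain open. Our lower bounds use independent observations that are not
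identically distributed, so the i.i.d.\ worst case may be smaller. The constants in
Theorems~\ref{th:tail} and \ref{th:size}(1) are not explicit, and we have not identified
the extremal projection for $\theta>1$. Theorem~\ref{th:two} does not cover unequal group
sizes, or a covariance matrix pooled over all $G$ groups. In those designs the kurtosis of
the contrast enters the variance of the statistic \cite{BW,Mardia}.

\end{document}
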